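# A Condition-Number Threshold for Computing B-Stationary Points under Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth, strongly convex function subject only to $m$ complementarity constraints, by methods that evaluate the function and its gradient. If the condition number $\kappa$ is at most $1+c/\log 2m$, an active-set algorithm converges linearly to a B-stationary point. If $\kappa\ge1+3(\log\log m)^3/\log m$, no deterministic method is guaranteed to reach relative accuracy $\theta$ in a number of evaluations polynomial in $m$ and $\log(1/\theta)$. For each fixed $\kappa>1$, even randomized methods need $\exp(m^{1/2-o(1)})$ evaluations in the worst case at $\theta=2^{-m}$. When $m$ is unrestricted they need $\theta^{-2}$ evaluations, up to logarithmic factors.

**Key words.** MPEC, B-stationary point, condition number, oracle complexity.

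## 1 Introduction

Our subject is the following mathematical program with equilibrium constraints (MPEC) in the variables $z=(x,y)\in\Re^m\times\Re^m$:

$$\begin{array}{lll}\text{minimize}&f(z)\\ \text{subject to}&x_i\ge0,\quad y_i\ge0,\quad x_iy_i=0&i=1,\ldots,m,\end{array}\tag{1}$$

where $f(z)=\frac12\|z\|^2-g(z)$ and $\nabla g$ is Lipschitz continuous with constant $\delta<1$. Up to scaling, these are the smooth, strongly convex functions with condition number at most $\kappa=(1+\delta)/(1-\delta)$.

Fukushima and Tseng [6] designed an $\epsilon$-active set algorithm for MPECs with affine constraints, under a uniform LICQ on the $\epsilon$-feasible set. Their erratum [7] explains that the original analysis yields M-stationary cluster points, and recovers B-stationarity for a modified algorithm under an error bound. Later methods with B-stationary cluster points include those of [8, 10, 13]. Known oracle lower bounds for stationary points [5, 9] rely on nonconvex objectives, and the exponential bound of [2] concerns a particular active-set method. These results leave room for a fast rate on problem (1), which is about as favorable an instance as [6] allows. The uniform LICQ holds with constant $1$ for every $\epsilon$, every B-stationary point is a local minimizer, and projected gradient steps solve each active-set subproblem with contraction factor $\delta$.

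We determine, up to a factor $(\log\log m)^3$, how small $\delta$ must be for a fast deterministic method to exist. For $\delta\le c/\log2m$, an active-set rule whose tolerance depends on the size of each variable halves an error bound at every evaluation (Theorem 2). For $\delta\ge(\log\log m)^3/\log m$, every deterministic method has superpolynomial worst-case complexity (Theorem 3). The same holds for randomized methods when $\delta\ge\log\log m/(\log m)^{1/4}$. For fixed $\delta>0$, however small, the randomized bound grows to $\exp(m^{1/2-o(1)})$, and the dimension-free complexity is that of nonconvex optimization up to logarithmic factors. The lower bounds allow queries at infeasible points and use no complexity-theoretic assumption. The hard objectives are not quadratic.

Regarding notation, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, $1_A$ is the indicator vector of $A$, and $D$ is the Hamming distance. We write $\log^*$ for the iterated logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line.

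## 2 Some Tools

Let $\mathcal F$ be the feasible set of (1). For $z\in\mathcal F$, let $\chi(z)$ be the maximum of $-\nabla f(z)^Td$ over tangent directions $d$ with $\|d\|\le1$. Thus $z$ is B-stationary if and only if $\chi(z)=0$. Explicitly, $\chi^2=\sum_i\chi_i^2$, where

$$\chi_i=\begin{cases}|\partial f/\partial x_i|&\text{if }x_i>0,\\ |\partial f/\partial y_i|&\text{if }y_i>0,\\ \max\{0,-\partial f/\partial x_i,-\partial f/\partial y_i\}&\text{if }x_i=y_i=0.\end{cases}$$

A *method* adaptively queries points of $\Re^{2m}$, receives $f$ and $\nabla f$ there, and outputs a point $z$. It *succeeds* if $z\in\mathcal F$ and $\chi(z)\le\theta\|\nabla f(0)\|$. Let $Q_{\rm det}(m,\delta,\theta)$ be the least number of queries with which a deterministic method succeeds on every instance of (1). Define $Q_{\rm ran}$ likewise for randomized methods that succeed with probability at least $1/2$ on every instance. Both are nonincreasing in $\theta$ and nondecreasing in $\delta$. They are also nondecreasing in $m$, since we can append variables on which $g$ does not depend.

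Call a family of triples $(z,G,g)\in\Re^n\times\Re^n\times\Re$ *$\gamma$-compatible* if any two of them satisfy

$$\|G'-G\|\le\gamma\|z'-z\|,\qquad \left|g'-g-\tfrac12(G+G')^T(z'-z)\right|\le\gamma\|z'-z\|^2.\tag{2}$$

**Theorem 1** *For every $\gamma$-compatible family, some function on $\Re^n$ with $5\gamma$-Lipschitz gradient has value $g$ and gradient $G$ at each of the points $z$.*

This is the extension theorem of Wells [14]; see also [1, Theorem 3.4]. Its hypothesis with constant $5\gamma$ follows from (2), because $1\le5/4-1/20$.

A *profile of length $N$* is a sequence $1=d_0\ge d_1\ge\cdots\ge d_N=0$. We will need to select, in a stable way, a place where a profile passes from $1$ to $0$. The recursion below adapts one from differential privacy [3, 4].

**Lemma 1** *There are a number $\Lambda(N)=2^{O(\log^*N)}$ and a smooth map $\pi$ from profiles of length $N$ to probability vectors in $\Re^N$ such that:*

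*(a) $\pi_t(d)>0$ implies $d_{t-1}>0$ and $d_t<1$;*

*(b) at most $\Lambda(N)$ entries of $\pi(d)$ are nonzero;*

*(c) the first two derivatives of $\pi$, from the $\ell_\infty$ norm to the $\ell_1$ norm, are bounded by $\Lambda(N)$.*

**Proof.** For $N\le3$ take $\pi_t=d_{t-1}-d_t$. Otherwise let $n=\lceil\log_2N\rceil+1<N$, and put $d_t=0$ for $t>N$. The intervals of level $k$ are the intervals $(a,b]$ with $b-a=2^{k-1}$ and $a$ a nonnegative multiple of $2^{k-1}$. The mass of $(a,b]$ is $d_a-d_b$. Fix a smooth nondecreasing $F$ that is $0$ on $[0,0.6]$ and $1$ on $[0.9,1]$. Set $d'_0=1$ and

$$d'_k=1-\sum_{(a,b]\text{ of level }k}F(d_a-d_b),\qquad k=1,\ldots,n.$$

Locally, each sum has at most one nonzero term. Hence $d'$ is a profile of length $n$, and $d\mapsto d'$ has first and second derivatives bounded by $C$ in the $\ell_\infty$ norm.

Let $\pi'$ be the map for length $n$. If $\pi'_k(d')>0$, a unique interval $(a,b]$ of level $k$ has mass above $0.6$. If $k=1$, give the weight $\pi'_1(d')$ to $b$. If $k>1$, both halves of the interval have mass below $0.9$, so $d_t\in[0.05,0.95]$ for some $t\in\{a,(a+b)/2,b\}$. Divide $\pi'_k(d')$ among these three indices in proportion to $d_t(1-d_t)$.

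This gives (a). On the closure of $\{d:\pi_k'(d')>0\}$, the interval is locally constant and the proportions have bounded first and second derivatives. So (b) and (c) hold with $\Lambda(N)=C\Lambda(n)$. ■

## 3 An Active-Set Algorithm with Graded Tolerances

Assume $\nabla f(0)\ne0$. Let $\ell$ be the least positive integer with $\ell\ge1+\log_2(1+26\ell^2\sqrt m)$, so that $\ell\le C\log2m$. Define

$$r_k=2^{-k}\|\nabla f(0)\|,\qquad \epsilon_k=\frac{r_k}{26\ell\sqrt m},\qquad \tau_k(a)=a+\epsilon_k+\sum_{j=1}^k\min\left\{\frac{[a-\epsilon_j]_+}{\ell},r_j\right\}.$$

At any $a\ge0$, at most $\ell$ terms of the sum have nonzero slope. Hence $\tau_k$ is increasing and $2$-Lipschitz, with $\tau_k(0)=\epsilon_k$.

One variable of each pair is designated *free*, initially $x_i$. Start from $z^0=0$ and repeat the following for $k=0,1,\ldots$.

**Step 1:** Compute $u^k=[z^k-\nabla f(z^k)]_+$.

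**Step 2:** In each pair, let $a$ and $b$ be the entries of $u^k$ at the free variable and at the other variable. If $b>\tau_k(a)$, exchange the roles of the two variables. [**Comment**: Since $\tau_k(a)\ge a$, every pair satisfies $b\le\tau_k(a)$ after this step.]

**Step 3:** Let $z^{k+1}$ equal $u^k$ on the free variables and zero on the others.

**Theorem 2** *If $\delta\le1/(52\ell)$, then $\|z^{k+1}-z^k\|\le r_k$ and $\chi(z^{k+1})\le r_k$ for all $k$, and $z^k$ converges to a B-stationary point. In particular, $Q_{\rm det}(m,\delta,\theta)\le\lceil\log_2(1/\theta)\rceil+1$ for $0<\theta\le1$.*

**Proof.** The first inequality is clear for $k=0$. Assume it for $k-1$. Let $\Delta_i$ be the norm of the $i$th pair of $u^k-u^{k-1}$. Since $u^k=[\nabla g(z^k)]_+$, we have $\|\Delta\|\le2\delta r_k$.

A pair that is not exchanged moves by at most $\Delta_i$. For an exchanged pair, let $(a,b)$ and $(a',b')$ be its entries in $u^{k-1}$ and $u^k$, ordered as before the exchange. Then

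$$\tau_k(a')<b'\le\tau_{k-1}(a)+\Delta_i\le\tau_{k-1}(a')+3\Delta_i.$$

Therefore

$$\min\{[a'-\epsilon_k]_+/\ell,\ r_k\}<3\Delta_i+\epsilon_k<r_k,$$

which gives $a'\le3\ell(\Delta_i+\epsilon_k)$. The pair moves by at most $a+b'\le3a'+4\Delta_i+2\epsilon_k\le13\ell(\Delta_i+\epsilon_k)$. Thus

$$\|z^{k+1}-z^k\|\le13\ell(2\delta r_k+\sqrt m\,\epsilon_k)\le r_k.$$

The vector $z^{k+1}-\nabla g(z^k)$ vanishes at the positive entries of $z^{k+1}$. It is at least $-\epsilon_k$ on the pairs that are zero, and it lies within $\delta r_k$ of $\nabla f(z^{k+1})$. Hence $\chi(z^{k+1})\le\sqrt m\,\epsilon_k+\delta r_k\le r_k$.

At the limit, $\nabla f$ vanishes on the positive entries. In a pair tending to zero we have $a\to0$ and $b\le\epsilon_k+2a\to0$, so both limiting partial derivatives are nonnegative. ■

## 4 Towers

For the lower bound, we must make a variable of order $1$ fall below zero on every branch that a method inspects, although exchanging one pair changes $\nabla g$ by only $O(\delta)$. We do so by adding many small reductions on index sets of geometrically decreasing size. A reduction on a large set reacts only to many exchanges, so the sensitivities of the different levels do not add up.

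Fix $N\ge2$ and $0<h\le1/4$, and write $\Lambda=\Lambda(N+1)$. Profiles from now on have length $N+1$. Call $i$ *open* at $\sigma\in\{\pm1\}^M$ if $\sigma_i=-1$. A *tower* on a subset of $\{\pm1\}^M$ is a map $T$ into $[h/2,1]^M$ such that each $T(\sigma)$ has at most $h^2M$ entries different from $1$, and

$$\|T(\sigma)-T(\sigma')\|^2\le h^2\sum_{i:\sigma_i\ne\sigma_i'}T_i(\sigma)^2.\tag{3}$$

The tower *hits* $\sigma$ if either $\sigma$ has fewer than $M/8$ open indices, or $T_i(\sigma)=h/2$ for some open $i$.

**Lemma 2** *Let $L=\lceil C\Lambda^3h^{-1}\log(2/h)\rceil$, $R=\lceil C\Lambda^2L\log2N\rceil$ and $M=\lceil R^{L+1}/h^2\rceil$, with $C$ large. If $\sigma^1,\ldots,\sigma^N$ arrive one at a time, we can assign $T(\sigma^q)$ on the arrival of $\sigma^q$ so that $T$ is a tower on these points that hits all of them.*

**Proof.** Put $n_j=R^{L+1-j}$. For $j=1,\ldots,L$ we construct vectors $Y_j^q\in[0,1]^M$ that depend only on $\sigma^1,\ldots,\sigma^q$. For $j\ge0$, let $G_j^q$ consist of the indices $i$ that are open at $\sigma^q$ and satisfy $Y^q_{k,i}\ge1-j/(2L)$ for $1\le k\le j$. We ensure that:

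- (i) $|\operatorname{supp}Y_j^q|\le32e^8\Lambda n_j$;
- (ii) $\|Y_j^q-Y_j^{q'}\|_\infty\le\Lambda^2D(\sigma^q,\sigma^{q'})/n_j$;
- (iii) $|G_j^q|\ge n_j$ whenever $\sigma^q$ has at least $n_0+\cdots+n_j$ open indices.

Property (iii) is trivial for $j=0$. Suppose the levels before $j$ have been constructed.

**Step 1: Sampling.** At time $t$, let $I_t=\{l\le t:|G_{j-1}^l|\ge n_{j-1}\}$. For $l\in I_t$, fix a subset $\hat G^l\subseteq G^l_{j-1}$ of size $n_{j-1}$. Let $P^l$ be the average of the vectors $1_{\hat G^{l'}}$, $l'\in I_t$, with weights proportional to $\exp(-D(\sigma^l,\sigma^{l'})/n_j)$.

Let $B^l$ be defined like $G^l_{j-1}$, but with the threshold lowered by $1/(4L)$. At least half of the weight in $P^l$ lies on indices $l'$ with $D(\sigma^l,\sigma^{l'})\le n_j\log2N$. For these $l'$, property (ii) shows that $B^l$ contains all but $n_j\log2N\le n_{j-1}/2$ elements of $\hat G^{l'}$. Hence $\sum_{i\in B^l}P^l_i\ge n_{j-1}/4$.

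Draw $U_1,\ldots,U_M$ independently and uniformly from $[0,R/16]$, and set $A^{t,l}=\{i:U_i<P_i^l\}$. Since $n_j\ge R$, Chernoff's inequality and a union bound allow us to fix $U$ so that

$$|A^{t,l}\cap B^l|\ge2n_j,\qquad |\{i:U_i<e^8P^l_i\}|\le32e^8n_j\qquad\forall\,l\in I_t.\tag{4}$$

**Step 2: Combining the samples.** Consider the profile $d^q_t=\min\{1,\min_{l\le t}D(\sigma^q,\sigma^l)/n_j\}$, which vanishes for $t\ge q$. Define, entrywise,

$$Y_j^q=\max_{t,\ l\in I_t}\ \min\left\{1,\ \Lambda\pi_t(d^q),\ [2-D(\sigma^q,\sigma^l)/n_j]_+\right\}1_{A^{t,l}},$$

where an empty maximum is zero. By Lemma 1(a), only $t\le q$ contribute. Lemma 1(c) gives (ii).

For fixed $t$, any two contributing points $\sigma^l,\sigma^{l'}$ are within distance $4n_j$, so $P^{l'}\le e^8P^l$. Thus (4) and Lemma 1(b) give (i).

For (iii), take $t$ with $\pi_t(d^q)\ge1/\Lambda$. By Lemma 1(a), some $l\le t$ has $D(\sigma^q,\sigma^l)<n_j$, and $l\in I_t$ by induction. Hence $Y_j^q=1$ on $A^{t,l}$. At least $n_j$ elements of $A^{t,l}\cap B^l$ are open at $\sigma^q$, and by (ii) they belong to $G^q_j$.

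**Step 3: Adding the levels.** Put $\lambda=L^{-1}\log(2/h)$ and

$$T(\sigma^q)=1-\sum_{j=1}^L\left(e^{-\lambda(j-1)}-e^{-\lambda j}\right)\min\{1,2Y_j^q\}.$$

By (i), at most $n_0\le h^2M$ entries differ from $1$. By (iii) and $M/8\ge2n_0$, every $\sigma^q$ is hit.

To prove (3), take two points at distance $D>0$, and let $k$ be the number of levels $j\ge1$ with $n_j>D$. By (i) and (ii), the difference of their images has norm at most

$$C\Lambda^{5/2}\lambda\sum_je^{-\lambda(j-1)}\sqrt{n_j}\min\{1,D/n_j\}\le C\Lambda^{5/2}\lambda e^{-\lambda k}\sqrt D,$$

because the terms decay geometrically on both sides of $j=k$. The levels $j\ge k+2$ occupy at most $64e^8\Lambda D/R\le D/2$ indices. Elsewhere $T_i\ge e^{-\lambda(k+1)}$, so the sum in (3) is at least $(D/2)e^{-2\lambda(k+1)}$. The choice of $L$ now gives (3). ■

Against randomized methods, the tower must be drawn before the queries are known. This requires more levels.

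**Lemma 3** *Let $L=\lceil C\Lambda^5h^{-4}\rceil$ with $C$ large, and let $\eta=1/(1024\Lambda L)$, $R=\lceil400\Lambda^2/\eta\rceil$ and $M=R^{L+4}\lceil\log N\rceil$. There are independent random arrays $U_1,\ldots,U_N$ such that $U_1,\ldots,U_r$ determine a tower $T^r$ on $\{\pm1\}^M$ and, for each $l\le r$, a set of points called $l$-quiet for $T^r$, with the following properties.*

*(a) Conditionally on $U_1,\ldots,U_{l-1}$, a fixed $\sigma$ is $l$-quiet for $T^N$ with probability at least $1-(NM)^{-20}$.*

*(b) Suppose $\sigma$ is $l$-quiet for $T^N$ for all $l>r$, and is $r$-quiet for $T^r$ or for $T^N$. Then $T^r(\sigma)=T^N(\sigma)$, and both towers hit $\sigma$. For $l\le r$, the point $\sigma$ is $l$-quiet for $T^r$ if and only if it is $l$-quiet for $T^N$.*

**Proof.** Put $n_j=M/R^j$, $\eta_0=\eta/(100\Lambda)$ and $\rho_j=\eta n_j/20$. The entries $U_{t,j,i}$ of the arrays are independent and uniform on $[0,R]$.

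**Step 1: Construction.** Fix $r$. We define maps $P_j:\{\pm1\}^M\to[0,1]^M$, starting from $P_0\equiv1$. Write $H_j=(P_1+\cdots+P_j)/L$, and let $o(\sigma)$ be the indicator of the open indices. For $t\le r$ put

$$S_{j,t}(\sigma)_i=\min\left\{1,\left[\frac{P_{j-1}(\sigma)_i-U_{t,j,i}}{\eta_0}-1\right]_+\right\},$$

and for $t>r$ put $S_{j,t}=0$. For $t\le r$, let $\mathcal B_{j,t}$ be the set of $\sigma$ at which at least one of the following fails:

$$|\operatorname{supp}S_{j,t}|\le(1+j\eta)n_j,\qquad \zeta^TS_{j,t}\ge\frac{\zeta^TP_{j-1}}R-\eta n_j\quad\text{for }\zeta\in\{o,\ o\circ H_{j-1}\}.\tag{5}$$

Use the profile $d_t=\max_{t\le l\le r}[1-D(\sigma,\mathcal B_{j,l})/\rho_j]_+$ for $t\ge1$, and set

$$P_j=\sum_t\pi_t(d)S_{j,t},\qquad T^r=\max\{h/2,\ 1-2048\Lambda H_L\}.$$

Call $\sigma$ $l$-quiet if $D(\sigma,\mathcal B_{j,l})>2\rho_j$ for every $j$.

**Step 2: $T^r$ is a tower.** If $\pi_t(d)>0$ and $t\le r$, then (5) holds by Lemma 1(a). Induction on $j$ gives, for all points,

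$$\|P_j\|_1\le(1+j\eta)n_j\le2n_j,\quad|\operatorname{supp}P_j|\le2\Lambda n_j,\quad\|P_j(\sigma)-P_j(\sigma')\|_\infty\le\frac{40\Lambda D(\sigma,\sigma')}{\eta n_j}.\tag{6}$$

For the last bound, the change in $\pi$ contributes at most $\Lambda D/\rho_j$, and the change in $P_{j-1}$ is amplified by at most $1/\eta_0\le R/2$.

At most $4\Lambda n_1\le h^2M$ entries of $T^r$ differ from $1$. Also, by (6),

$$\|T^r(\sigma)-T^r(\sigma')\|\le\frac{C\Lambda}L\sum_j\sqrt{\Lambda n_j}\min\left\{1,\frac{\Lambda D}{\eta n_j}\right\}\le C\Lambda^{5/2}\sqrt{D/L}\le\frac{h^2}2\sqrt D.$$

This implies (3).

**Step 3: Proof of (a).** Take $r=N$, and condition on all entries other than $U_{l,j,\cdot}$. This fixes $P_0,\ldots,P_{j-1}$. Write $P=P_{j-1}(\sigma)$ and

$$Z^+=\{i:U_{l,j,i}<P_i\},\qquad Z^-=\{i:U_{l,j,i}\le P_i-3\eta_0\}.$$

By (6) and Chernoff's inequality, except with probability $3\exp(-\eta^2n_j/24)$, we have

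$$|Z^+|\le(1+j\eta)n_j,\qquad\sum_{i\in Z^-}\zeta_i\ge\frac{\zeta^TP}R-6\Lambda\eta_0n_j-\frac{\eta n_j}2$$

for both vectors $\zeta$ at $\sigma$.

Let $D=D(\sigma,\sigma')\le2\rho_j$. By (6), passing to $\sigma'$ changes each entry of $P_{j-1}$ and $H_{j-1}$ by at most $\eta_0$. So $S_{j,l}(\sigma')$ is supported in $Z^+$ and equals $1$ on $Z^-$. In passing to $\sigma'$, the sum over $Z^-$ loses at most $2\eta_0n_j+D$, and $\zeta^TP/R$ gains at most $4\Lambda\eta_0n_j+D$. All errors together are at most $0.82\,\eta n_j$, so $\sigma'\notin\mathcal B_{j,l}$. Since $\eta^2n_j\ge R^2\log N$, a union bound over $j$ proves (a).

**Step 4: Proof of (b).** We show by induction that the two versions of $P_j$ agree within distance $\rho_j$ of $\sigma$. The earlier levels agree within distance $\rho_{j-1}\ge2\rho_j$. Hence the two versions of $\mathcal B_{j,l}$, $l\le r$, agree within distance $2\rho_j$. By hypothesis, no $\mathcal B_{j,l}$ with $l\ge r$ meets that ball. Within distance $\rho_j$, the two profiles therefore coincide and vanish for $t\ge r$. Only $t\le r$ receive weight, and the induction is complete. This also proves the assertion about quiet points.

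Finally, let $\sigma$ have at least $M/8$ open indices. Averaging (5) gives $o^TP_j\ge(1/8-j\eta)n_j\ge n_j/16$. By (6) and the Cauchy–Schwarz inequality,

$$(o\circ P_j)^TP_j\ge n_j/(512\Lambda)=2L\eta n_j.$$

Together with (5), this shows that $(o\circ H_j)^TP_j/n_j$ increases by at least $\eta$ at each level. As $\|P_L\|_1\le2n_L$, some open index has $H_{L,i}\ge L\eta/2=1/(2048\Lambda)$. ■

## 5 A Family of Hard Objectives

A tower shrinks both variables of a pair. We also need a potential that tells the pair which branch to prefer.

A *scheme* consists of nodes $1,\ldots,N$, partitioned into blocks $B$ with weights $w_B\ge1$, a smooth function $\Psi$ on $[-1,1]^N$, and functions $A_v:[-1,1]^N\to[0,1]$. Write $\|u\|_*^2=\sum_Bw_B\max_{v\in B}u_v^2$, and let $\Delta$ denote the difference between values at two arguments. We require:

**(P1)** At each $u$, each block $B$ has at most one node $v$ with $A_v\ne0$ or $\partial_v\Psi\ne0$, and $|\partial_v\Psi|\le Cw_B$.

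**(P2)** $\sum_Bw_B^{-1}\big(\sum_{v\in B}|\Delta\partial_v\Psi|\big)^2+\sum_Bw_B\big(\sum_{v\in B}|\Delta A_v|\big)^2\le C\|\Delta u\|_*^2$.

**(P3)** On $\{u:u_v<1/8\ \forall v\ge t\}$, neither $\Psi$ nor any $A_v$ depends on $u_{t+1},\ldots,u_N$, and $A_v=0$ for $v>t$.

**(P4)** If $u_N<1/4$, some node $v$ in some block $B$ has $u_v<5/8$, $A_v=1$ and $\partial_v\Psi\ge w_B$.

Condition (P3) is a robust zero-chain property in the sense of [5]. Fix a smooth nondecreasing $\psi$ that is $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$.

**Lemma 4** *(a) For every $N$ there is a scheme with $N$ blocks of weight $1$. (b) For every $K$ there is a scheme with $N=3\cdot2^K-2$ nodes and $2K+1$ blocks of weight at most $C^K$.*

**Proof.** (a) Take $u_0=1$, $A_v=\psi(u_{v-1})$ and $\Psi=\sum_vA_v(1+u_v)$. Conditions (P1)–(P3) are immediate. For (P4), take the first $v$ with $u_v<1/4$.

(b) Put $C_0=1+3\max\psi'$ and $W=C_0+3$. For $K=0$ take $\Psi=1+u_1$, $A_1=1$ and weight $1$.

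To pass from $K-1$ to $K$, take two copies $(\Psi',A')$ and $(\Psi'',A'')$ of the previous scheme, with corresponding nodes in the same block. Let $p',q'$ be their last variables. Add two variables $p,q$, each in a new block of *level* $K$ and weight $w=W^K$. The order is: first copy, $p$, second copy, $q$. With $\alpha_0=1-\psi(p-1/8)$ and $\alpha_1=\psi(p-3/8)$, set

$$\Psi=\alpha_0\left[\Psi'+w\psi(p')(1+p)\right]+\alpha_1\left[\Psi''+w\psi(q')(1+q)\right]+C_0w\,p\,\psi(p).$$

Use $\alpha_0A'_v$ and $\alpha_1A''_v$ on the copies, and put $A_p=\max\{\alpha_0\psi(p'),\psi(p)\}$ and $A_q=\alpha_1\psi(q')$. By induction, $0\le\Psi\le W^{K+1}$. Condition (P3) follows by inspecting the four possible positions of $t$.

The supports of $\alpha_0$ and $\alpha_1$ are disjoint, so locally only one variable from each block occurs. A term of $\Psi$ introduced at level $k$ is $W^k$ times a product of factors in distinct variables of levels at least $k-1$. These factors have bounded derivatives, and all but a bounded number of them lie in $[0,1]$. Hence nodes $v,v'$ of levels $k,k'$ satisfy

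$$|\partial_v\Psi|\le CW^k,\qquad|\partial_v\partial_{v'}\Psi|\le CW^{\min\{k,k'\}}.$$

Likewise, $A_v$ is $C$-Lipschitz in each variable and involves only levels at least $k-1$. This gives (P1). Since $\sum_{k'}W^{-|k-k'|/2}\le C$, it also gives (P2) locally, and integration along segments gives (P2) globally.

For (P4), there are three cases.

- If $p\le1/4$, choose $p$ when $p'\ge1/4$, and otherwise apply induction to the first copy. The added terms have nonnegative derivatives in the chosen variable.
- If $1/4<p<5/8$, choose $p$. Here $A_p=1$ and $\partial_p\Psi\ge C_0w-3w\max\psi'=w$.
- If $p\ge5/8$, choose $q$ when $q'\ge1/4$, and otherwise apply induction to the second copy. ■

Now give each block $M$ complementarity pairs. For $\sigma\in\{\pm1\}^m$, let $\Pi_\sigma$ keep $x_i$ if $\sigma_i=-1$, keep $y_i$ if $\sigma_i=1$, and set the other entries to zero.

Give each node $v\in B$ a vector $\xi_v\in\{\pm1\}^M$ and a tower. Put $u_v=\xi_v^T\sigma_B/M$, and let $T_v$ be the value of the tower at $\xi_v\circ\sigma_B$. We also allow $\xi_v=0$, in which case $T_v\equiv1$. For a pair $i$ of block $B$, define

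$$s_i=\sqrt{w_B}\Big(1-\sum_{v\in B}A_v(u)(1-T_{v,i})\Big),\qquad\beta_i=h^2\sum_{v\in B}\partial_v\Psi(u)\,\xi_{v,i}.$$

Let $\phi(\sigma)$ have $i$th pair $(a_i,b_i)=(s_i-\beta_i/s_i,\ s_i+\beta_i/s_i)$, and put $e(\sigma)=\Pi_\sigma\phi(\sigma)$. The *data at $\sigma$* are the triple

$$\left(e(\sigma),\ \ \phi(\sigma),\ \ \tfrac12\|e(\sigma)\|^2+h^2M\Psi(u)\right).$$

If $g$ interpolates this triple, then $e(\sigma)$ minimizes $f$ on the linear span of the branch $\sigma$. Note that $a_i+b_i>0$ and $\|\phi(\sigma)\|\le\Gamma:=C(M\sum_Bw_B)^{1/2}$.

**Lemma 5** *Let $h\le c$, and let $\Sigma$ be a set of sign vectors at which all the towers are defined.*

*(a) The data on $\Sigma$ are $\gamma$-compatible with $\gamma=Ch$.*

*(b) Suppose $u_N<1/4$ at $\sigma$, and every $v$ with $A_v\neq0$ has $\xi_v\ne0$ and a tower that hits $\xi_v\circ\sigma_B$. Then $e(\sigma)$ has an entry at most $-h$.*

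**Proof.** (a) Compare $\sigma$ and $\sigma'$. Let $I$ be the set of pairs where they differ, and put $E^2=\sum_{i\in I}s_i^2$. Let $D_B$ be the number of such pairs in block $B$.

If $D_B\ge2h^2M$, at least half of these pairs have $s_i^2=w_B$. In any case $s_i^2\ge h^2w_B/4$. So block $B$ contributes at least $w_BD_B^2/(8M)$ to $E^2$. Since $|\Delta u_v|\le2D_B/M$,

$$M\|\Delta u\|_*^2\le32E^2.\tag{7}$$

In block $B$, first change the towers while keeping $A$ at its value for $\sigma$. By (P1) and (3), this moves $s$ by at most $h(\sum_{i\in I\cap B}s_i^2)^{1/2}$. Then changing $A$ moves $s$ by at most $h\sqrt{w_BM}\sum_{v\in B}|\Delta A_v|$. Moreover,

$$|\Delta(\beta_i/s_i)|\le\frac{2|\Delta\beta_i|}{h\sqrt{w_B}}+C|\Delta s_i|.$$

By (P2) and (7), each of $\|\Delta s\|$, $\|\Delta(\beta/s)\|$ and $\|\Delta\phi\|$ is at most $ChE$.

If $\sigma_i=-1$ and $\sigma_i'=1$, the $i$th pair of $\Delta e$ is $(-a_i,b_i')$, and $2s_i\le|a_i|+|b_i'|+|\Delta b_i|$. The other case is symmetric. Thus $2E\le\sqrt2\|\Delta e\|+ChE$, and so $E\le\|\Delta e\|$ for small $h$. This proves the first inequality in (2).

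The expression inside the absolute value in (2) equals $h^2M\Delta\Psi-\frac12\sum_{i\in I}\sigma_i'(b_ib_i'-a_ia_i')$. We have

$$\tfrac12(b_ib_i'-a_ia_i')=\beta_i+\beta_i'-\Delta s_i\,\Delta(\beta_i/s_i).$$

So that expression equals

$$h^2M\left[\Delta\Psi-\tfrac12(\nabla\Psi(u)+\nabla\Psi(u'))^T\Delta u\right]+\sum_{i\in I}\sigma_i'\,\Delta s_i\,\Delta(\beta_i/s_i).$$

By (P2), the bracket is at most $C\|\Delta u\|_*^2$ in absolute value. Both terms are therefore bounded by $Ch^2E^2$.

(b) Take $v$ from (P4). As $u_v<5/8$, more than $M/8$ indices have $\sigma_i=-\xi_{v,i}$. One of them has $s_i=h\sqrt{w_B}/2$, and $\sigma_i\beta_i\le-h^2w_B$ by (P1) and (P4). The corresponding entry of $e(\sigma)$ is $s_i+\sigma_i\beta_i/s_i\le-h$. ■

It remains to define $g$ everywhere. A single application of Theorem 1 would not suffice, since one value of the extension could depend on all the data. We blend extensions of partial data instead. Assume $\gamma\le1/9$, and call $\sigma\in\Sigma$ an *anchor* of $z$ if

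$$\|z-e(\sigma)\|\le3\min_{\sigma'\in\{\pm1\}^m}\|z-\Pi_{\sigma'}\phi(\sigma)\|+h.\tag{8}$$

Put $\rho(z)=h+\min_{\sigma\in\Sigma}\|z-e(\sigma)\|$. Substituting a minimizer for $\sigma'$ in (8) and using (2), we find that every anchor satisfies

$$\rho(z)\le h+\|z-e(\sigma)\|\le5\rho(z).\tag{9}$$

**Note 1:** An anchor of $z$ is found by inspecting at most $J=\lceil\log_2(4\Gamma/h)\rceil+1$ sign vectors, provided they lie in $\Sigma$. Begin with $\sigma_i=1$ if and only if $y_i>x_i$. While (8) fails, replace $\sigma$ by a minimizer $\sigma'$ in (8). By (2),

$$\|z-e(\sigma')\|\le\tfrac13\|z-e(\sigma)\|+\tfrac19\big(\|z-e(\sigma)\|+\|z-e(\sigma')\|\big),$$

so each replacement at least halves the distance. Any two such distances differ by at most $2\Gamma$. Thus the first one is at most $4\Gamma$ if a replacement occurs at all, and the search ends once the distance is at most $h$.

For a nonempty compact set $X$, we use the Lasry–Lions regularization [11]

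$$q_X(z)=\max_{z'}\left\{\operatorname{dist}(z',X)^2-2\|z'-z\|^2\right\}.$$

It lies between $\operatorname{dist}(z,X)^2$ and $2\operatorname{dist}(z,X)^2$, and does not increase when $X$ grows. The function $q_X+2\|\cdot\|^2$ is a maximum of affine functions. The function $q_X-2\|\cdot\|^2$ is a partial maximum of the jointly concave function $\operatorname{dist}(z',X)^2-\|z'\|^2-\|z'-2z\|^2$. Hence $\nabla q_X$ is $4$-Lipschitz, and $\|\nabla q_X\|^2\le8q_X$.

Let $\Sigma_1\subseteq\cdots\subseteq\Sigma_N\subseteq\Sigma_{N+1}=\Sigma$. Let $g_t$ have a $5\gamma$-Lipschitz gradient and interpolate the data on $\Sigma_t$. For integers $k$, let $X_{t,k}$ be the compact set of points $z$ having an anchor $\sigma\in\Sigma_t$ with $2^k\le h+\|z-e(\sigma)\|\le2^{k+1}$. Define the profile $d(z)$ and the function $g$ by

$$d_t(z)=\prod_{k:X_{t,k}\ne\emptyset}\psi\left(25\cdot4^{-k}q_{X_{t,k}}(z)\right)\quad(1\le t\le N),\qquad g=\sum_{t=1}^{N+1}\pi_t(d)\,g_t.\tag{10}$$

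**Lemma 6** *Let $\delta\le1/4$ and $h=c\delta/\Lambda$ with $c$ small. Then:*

*(a) $\nabla g$ is $\delta$-Lipschitz, and $\|\nabla f(0)\|\le2\Gamma$.*

*(b) If $z=\Pi_\sigma z\in\mathcal F$, where $\sigma\in\Sigma$ and $e(\sigma)$ has an entry at most $-h$, then $\chi(z)\ge h/4$.*

*(c) If $z$ has an anchor in $\Sigma_r$, then near $z$ we have $d_t=0$ for $t\ge r$ and $\pi_t(d)=0$ for $t>r$.*

**Proof.** (a) A factor in (10) differs from $1$ only if $\operatorname{dist}(z,X_{t,k})<2^k/10$. By (9), this forces

$$\rho(z)/3<2^k<10\rho(z).\tag{11}$$

Thus at most five factors of $d_t(z)$ differ from $1$. It follows that $\|\nabla d_t\|\le C/\rho$, and that $\nabla d_t$ is locally Lipschitz with constant $C/\rho^2$.

If $\pi_t(d(z))>0$ with $t\le N$, then $d_t(z)<1$. So $g_t-g_{N+1}$ and its gradient vanish at a point within $C\rho(z)$ of $z$. At $z$, they are therefore bounded by $C\gamma\rho^2$ and $C\gamma\rho$.

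Apply the product rule and Lemma 1(c) to $g-g_{N+1}=\sum_t\pi_t(d)(g_t-g_{N+1})$. Its gradient is bounded by $C\Lambda\gamma\rho$ and is $C\Lambda\gamma$-Lipschitz. For small $c$, this shows that $\nabla g$ is $\delta$-Lipschitz and that

$$\|\nabla g(z)-\phi(\sigma)\|\le2\delta\|z-e(\sigma)\|+\delta h\qquad\forall\,\sigma\in\Sigma.\tag{12}$$

Taking $z=0$ completes (a).

(b) Write $\nabla f(z)=z-\phi(\sigma)-\zeta$, with $\zeta=\nabla g(z)-\phi(\sigma)$. The $i$th pair of $z-e(\sigma)$ has norm at most $\chi_i$ plus the norm of the $i$th pair of $\zeta$. This is clear if the pair has a positive entry in $z$. If it is zero in $z$, use $|a_i|,|b_i|\le\max\{a_i,b_i\}$, which holds because $a_i+b_i>0$. By (12),

$$\|z-e(\sigma)\|\le\chi(z)+\tfrac12\|z-e(\sigma)\|+h/4.$$

Since $z\ge0$, we have $\|z-e(\sigma)\|\ge h$, and (b) follows.

(c) The function $\psi$ vanishes near $0$, so this follows from (10) and Lemma 1(a). ■

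## 6 Lower Bounds

**Theorem 3** *For problem (1), the following hold, with $m$ sufficiently large in (a)–(c).*

*(a) If $\delta\ge(\log\log m)^3/\log m$, then $Q_{\rm det}(m,\delta,e^{-\log^3m})\ge m^{\log m}$.*

*(b) If $\delta\ge\log\log m/(\log m)^{1/4}$, then $Q_{\rm ran}(m,\delta,e^{-\log^3m})\ge m^{\log m}$.*

*(c) For fixed $\delta\in(0,1)$, we have $Q_{\rm ran}(m,\delta,2^{-m})\ge\exp(m^{1/2-o(1)})$.*

*(d) For fixed $\delta\in(0,1)$ and all small $\theta$, we have $\sup_mQ_{\rm ran}(m,\delta,\theta)\ge\theta^{-2}/\log^3(1/\theta)$.*

**Proof.** By monotonicity, we may assume $\delta\le1/4$, with equality in the hypotheses of (a) and (b). Take $h$ as in Lemma 6, and put $\theta_0=h/(9\Gamma)$.

We show that any scheme yields the lower bound $\lfloor N/J\rfloor$ at accuracy $\theta_0$. Count the output as one more query, so that the method makes at most $\lfloor N/J\rfloor$ queries. For each query, run the search of Note 1, repeating its last vector until exactly $J$ vectors have been inspected. Denote the inspected vectors by $\sigma^1,\sigma^2,\ldots$. A feasible query lies on the first branch inspected for it. By Lemma 6(a) and (b), the method fails if every $e(\sigma^t)$ has an entry at most $-h$.

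*Deterministic methods.* We use a resisting oracle [12], with $M$ from Lemma 2. When $\sigma^t$ arrives, choose $\xi_t$ so that $|u_t(\sigma^l)|<1/8$ for all $l\le t$. This is possible by Hoeffding's inequality, since $2Ne^{-M/128}<1$. Obtain the tower of node $v$ by applying Lemma 2 to the sequence $\xi_v\circ\sigma_B^l$, $l=1,2,\ldots$.

By (P3), the data at $\sigma^t$ involve only $\xi_1,\ldots,\xi_t$, so they are known when $\sigma^t$ arrives. Put $\Sigma_t=\{\sigma^1,\ldots,\sigma^t\}$ and choose $g_t$ by Theorem 1. By Lemma 6(c), the answer to the $q$th query is determined at time $qJ$.

After the method stops, pad the sequence to length $N$ and take $\Sigma=\Sigma_N$. The function (10) is consistent with all the answers, and Lemma 5(b) applies to every $\sigma^t$. So the method fails.

*Randomized methods.* Take $M$ from Lemma 3. Draw the $\xi_t$ independently and uniformly, and put $\omega_t=(\xi_t,U_t)$. *Construction $r$* uses the tower $T^r$ at the nodes $v\le r$, and replaces $\xi_v$ by $0$ for $v>r$. It defines compatible data on the whole cube and depends only on $\omega_1,\ldots,\omega_r$.

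For $l\le r$, call $\sigma$ *$l$-calm* in construction $r$ if $|u_l(\sigma)|<1/8$ and the points $\xi_v\circ\sigma_B$, $v\le l$, are $l$-quiet for $T^r$. Let $\Sigma_t^r$ consist of the $\sigma$ that are $l$-calm in construction $r$ for all $l\in[t,r]$. We need two facts.

- (i) A sign vector determined by $\omega_1,\ldots,\omega_r$ is $l$-calm in construction $N$ for all $l>r$, except with probability at most $(NM)^{-10}$.
- (ii) Suppose $\sigma$ is $l$-calm in construction $N$ for all $l>r$, and is $r$-calm in construction $r$ or $N$. Then the two constructions have the same data at $\sigma$, and $e(\sigma)$ has an entry at most $-h$. For $t\le r$, we have $\sigma\in\Sigma_t^r$ if and only if $\sigma\in\Sigma_t^N$.

Fact (i) follows from Hoeffding's inequality and Lemma 3(a). Fact (ii) follows from Lemma 3(b), (P3) and Lemma 5(b).

Define $g$ by (10), using the data of construction $N$ on the whole cube and the sets $\Sigma_t=\Sigma_t^N$. For $g_t$ take an extension of all the data of construction $t$, and put $g_{N+1}=g_N$. By (ii), $g_t$ interpolates the required data on $\Sigma_t$.

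Fix the coins of the method and consider a simulated run. In it, the data at $\sigma^t$ are computed in construction $t$. The $q$th query $z$ is answered from (10) with $r=qJ$, using the data of construction $r$, the sets $\Sigma_t^r$ for $t\le r$, and $d_t=0$ for $t>r$. Write $X_{t,k}^r$ for the corresponding sets. In this run, $\sigma^t$ is determined by $\omega_1,\ldots,\omega_{t-1}$.

Each simulated answer has a short certificate. By (11), for each $t\le r$ at most five values of $k$ have $\operatorname{dist}(z,X^r_{t,k})<2^k/10$. For such a set $X$, the number $q_X(z)$ is the maximum of a minimum of smooth concave functions indexed by $X$. By the optimality condition and Carathéodory's theorem, some $X_0\subseteq X$ with at most $2m+1$ points has $q_{X_0}(z)=q_X(z)$. If $X_0\subseteq X'\subseteq X$, then

$$q_X\le q_{X'}\le q_{X_0},$$

so $q_{X'}$ and $q_X$ have the same value and gradient at $z$. For each point of $X_0$, select an anchor in $\Sigma_t^r$ that shows its membership in $X$, and call this anchor a *witness*. The witnesses are determined by $\omega_1,\ldots,\omega_r$.

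Since $m\le NM$, the run has at most $16N^3M$ inspected vectors and witnesses. By (i) and (ii), with probability greater than $1/2$, every $\sigma^t$ lies in $\Sigma_t^N$ and every witness lies in its set $\Sigma_t^N$.

On this event the searches use the true data, so the $q$th query has an anchor in $\Sigma_r^N\subseteq\Sigma_r^r$. By (ii), $X_{t,k}\subseteq X^r_{t,k}$ for $t\le r$. For the values of $k$ considered above, $X_{t,k}$ also contains $X_0$. For all other $k$, both versions of the factor in (10) have value $1$ and gradient $0$ at $z$. With Lemma 6(c), this shows that each simulated answer is the true answer.

The true run therefore equals the simulated run, and it fails by (ii). Averaging over the coins yields an instance on which the success probability is below $1/2$.

*Choice of parameters.* For (a) and (b), use Lemma 4(b) with $K=\lceil2\log^2m\rceil$. Every fixed power of $\Lambda$ is then $o(\log\log m)$. Lemmas 2 and 3 give, respectively,

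$$\log M\le C\Lambda^C\delta^{-1}(\log\log m)^2,\qquad\log M\le C\Lambda^C\delta^{-4}\log\log m.$$

In both cases $\log M=o(\log m)$, so $(2K+1)M\le m$. Also $J$ and $\log(1/\theta_0)$ are $O(\log^2m)$, while $N\ge2^K$. This proves (a) and (b).

For fixed $\delta$, Lemma 3 gives $M=(\log N)^{1+o(1)}$. Lemma 4(b) then uses $K^{2+o(1)}$ pairs, with $J$ and $\log(1/\theta_0)$ both $O(K)$. Taking $K=m^{1/2-o(1)}$ proves (c).

For (d), use Lemma 4(a). Then $\theta_0=N^{-1/2}(\log N)^{-1/2-o(1)}$ and $J=O(\log N)$. Take $N=\lceil\theta^{-2}\log^{-3/2}(1/\theta)\rceil$. ■

**Note 2:** Part (d) is tight up to the logarithmic factor, by the standard analysis of projected gradient steps. Let $z\in\mathcal F$, and let $z^+$ be a projection of $z-\nabla f(z)/4$ onto $\mathcal F$. Then $f(z^+)\le f(z)-\|z^+-z\|^2$ and $\chi(z^+)\le6\|z^+-z\|$. Since $f(0)-\inf f\le\|\nabla f(0)\|^2/(2-2\delta)$, we obtain $Q_{\rm det}\le\lceil18/((1-\delta)\theta^2)\rceil$ for every $m$.

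**Note 3:** Theorem 3 applies to the tolerances of [6]. Suppose the multiplier test in Step 3 of that algorithm is passed on (1), with residual, multiplier and feasibility tolerances all at most $\nu$. Setting the $\epsilon$-active variables to zero gives a feasible point with $\chi\le5\sqrt m\,\nu$. So the theorem limits how fast these tolerances can decrease, for any index rule, parameter schedule and first-order subproblem solver.

## 7 Conclusion

For deterministic first-order methods on problem (1), the change from linear convergence to superpolynomial worst-case complexity occurs at condition number $1+(\log m)^{-1+o(1)}$. At any fixed condition number above $1$, the uniform LICQ, strong convexity and randomization together do not give a bound polynomial in $m$ and $\log(1/\theta)$.

Three questions remain. A factor $(\log\log m)^3$ separates our deterministic bounds on the critical $\delta$. For randomized methods we locate it only between $(\log m)^{-1}$ and $(\log m)^{-1/4+o(1)}$. Finally, quadratic objectives can be learned from $2m+1$ evaluations, so their complexity near condition number $1$ is a computational question that oracle bounds do not settle.

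## References

[1] Azagra, D., Le Gruyer, E. and Mudarra, C., *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), 3003–3032.

[2] Bach, E., Disser, Y., Huiberts, S. and Mosis, N., An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648.

[3] Beimel, A., Nissim, K. and Stemmer, U., *Private learning and sanitization: pure vs. approximate differential privacy*, Theory Comput., 12 (2016), 1–61.

[4] Bun, M., Nissim, K., Stemmer, U. and Vadhan, S., *Differentially private release and learning of threshold functions*, in Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015, 634–649.

[5] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A., *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), 71–120.

[6] Fukushima, M. and Tseng, P., *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints*, SIAM J. Optim., 12 (2002), 724–739. (Step numbers refer to Technical Report 99020, Kyoto University, 1999.)

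[7] Fukushima, M. and Tseng, P., *Erratum to* [6], SIAM J. Optim., 17 (2007), 1253–1257.

[8] Hu, Z., Liu, X., Zeng, S. and Zhang, J., Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints, arXiv:2609.29888.

[9] Hollender, A. and Zampetakis, M., The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.

[10] Kirches, C., Larson, J., Leyffer, S. and Manns, P., *Sequential linearization method for bound-constrained mathematical programs with complementarity constraints*, SIAM J. Optim., 32 (2022), 75–99.

[11] Lasry, J.-M. and Lions, P.-L., *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), 257–266.

[12] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Olikier, G. and Waldspurger, I., Projected gradient descent accumulates at Bouligand stationary points, arXiv:2403.02530.

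[14] Wells, J. C., *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., 8 (1973), 135–152.
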